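\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Projected solutions for generalized Nash games:\\ the exact condition on the strategy sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the strategy sets for which the existence theorem for projected solutions of generalized Nash games is valid. Convexity can be replaced by the rational acyclicity of the sets of nearest points, for any norm, without compactness, and with constraint maps of linear growth. Conversely, if a closed subset of a finite-dimensional normed space fails this condition, then some game in which every player has this strategy set has no projected solution, although its losses are polynomials, strongly convex in each player's own variable. The converse rests on the nilpotence theorem of stable homotopy theory.
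\end{abstract}

\section{Introduction}

In a Nash game \cite{Nash}, each of finitely many players minimizes a loss that depends on the choices of all of them. Arrow and Debreu \cite{AD} allowed the feasible strategies to depend on these choices as well. In some models of electricity markets the feasible strategies leave the prescribed strategy sets, and then no equilibrium need exist. For such games Aussel, Sultana and Vetrivel \cite{ASV} introduced projected solutions, and proved their existence for convex differentiable losses.

Cotrina and Z\'u\~niga \cite{CZ} removed differentiability, and Castellani, Giuli and Latini \cite{CGL} relaxed the compactness of the strategy sets. Bueno and Cotrina \cite{BC} worked in Banach spaces, without lower semicontinuity of the constraint maps. Calder\'on and Cotrina \cite{CC} treated pseudo-continuous quasi-convex losses. Their Theorem 3.2 allows any norm and compact convex strategy sets; their Theorem 3.5 allows closed convex strategy sets, for the Euclidean norm and constraint maps with bounded range. Sultana and Valecha \cite{SV} considered non-ordered preferences, and further results were obtained in \cite{CGMS} through continuous selections and in \cite{Ref} by doubling the number of players. This line of work relies on convex strategy sets. A non-convex setting appears in \cite{Top}, where solvability of a given problem is characterized by a finite intersection property.

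Our aim is to find out exactly what these theorems need from the strategy sets. The answer is that every set of nearest points must have the rational cohomology of a point. We first prove existence under this condition (Theorem \ref{exist}). The result contains both theorems of \cite{CC}. It also admits discontinuous non-ordered preferences, and it replaces boundedness of the constraint maps by a growth condition with an optimal constant. We then prove that the condition is necessary, in every finite-dimensional normed space and with no regularity assumption on the set (Theorem \ref{equiv}). To our knowledge both results are new. The first uses classical fixed point methods, and the second is the main contribution.

Section \ref{prelim} collects notation and topological tools. Section \ref{main} has three subsections, which deal in turn with existence, with sets that fail the condition, and with the characterization.

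\section{Preliminaries}\label{prelim}

Let $E$ be a Banach space. We write $B(y,r)$ for closed balls, $\co$ for the convex hull, and $|\cdot|$ for Euclidean norms. For a non-empty closed set $K\subset E$ we put
\[
P_K(y)=\{x\in K:\|y-x\|=\dist(y,K)\},\qquad \Gamma_K=\{(x,y):x\in P_K(y)\},
\]
and we let $\pi(x,y)=y$ and $q(x,y)=x$ on $\Gamma_K$. Note that
\begin{equation}\label{two}
\|x\|\le 2\|y\|+\dist(0,K)\quad\mbox{for all }(x,y)\in\Gamma_K.
\end{equation}
The set $K$ is \emph{approximatively compact} if every sequence $(x_j)$ in $K$ with $\|y-x_j\|\to\dist(y,K)$ for some $y$ has a convergent subsequence. Then $\pi$ is onto, and $\pi^{-1}(D)$ is compact whenever $D$ is. In finite dimension every non-empty closed set is approximatively compact.

A non-empty compact metrizable space is \emph{acyclic} if its \v Cech cohomology with rational coefficients is that of a point. We call $K$ \emph{$P$-acyclic} if $P_K(y)$ is acyclic for all $y\in E$. Convex approximatively compact sets are $P$-acyclic.

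A \emph{Kakutani map} is an upper semicontinuous set-valued map with non-empty, compact and convex values. A real function $\theta$ is \emph{pseudo-continuous} if the sets $\{\theta<c\}$ and $\{\theta>c\}$ are open for each value $c$ of $\theta$.

\begin{theorem}[Eilenberg and Montgomery \cite{EM}]\label{EMthm}
Let $D$ be a non-empty compact convex subset of a Banach space, $W$ a compact metrizable space, and $t_1,t_2:W\to D$ continuous maps. If all fibres of $t_1$ are acyclic, then $t_1(w)=t_2(w)$ for some $w\in W$.
\end{theorem}

The rest of this section is needed only for the converse. A pointed compact metrizable space $Z$ is the inverse limit of a sequence of pointed finite polyhedra $Z_i$. For a spectrum $T$ we use the \v Cech groups $\tilde T^*(Z)=\varinjlim\tilde T^*(Z_i)$. They form a cohomology theory which is continuous, that is, it turns inverse limits of compact spaces into direct limits. A non-empty compact space $A$ is \emph{$T$-acyclic} if $T^*(\mathrm{pt})\to T^*(A)$ is bijective.

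For a locally compact separable metrizable space $Z$ we put $T_c^*(Z)=\tilde T^*(Z^+)$, where $Z^+$ is the one-point compactification. Proper maps induce pull-backs. An open set $U\subset Z$ induces the extension by zero $e:T_c^*(U)\to T^*_c(Z)$, which commutes with proper pull-backs.

Let $h$ be a ring spectrum, $Q$ a compact metrizable space and $g:Z\to Q$ a continuous map. For $\alpha\in h^*(Q)$ and $\beta\in h_c^*(Z)$, we denote by $g^*\alpha\cdot\beta$ the pull-back of $\alpha\times\beta$ by the proper map $z\mapsto(g(z),z)$. We omit $g$ if it is an inclusion. This product depends only on the homotopy class of $g$, and it is compatible with proper pull-backs and with extension by zero. We write $\sigma\in h_c^d(\R^d)$ for the canonical generator.

Let $\mathcal H$ consist of the spectrum $H\Q$ and the Morava $K$-theories $\mathbf K(\ell,m)$, where $\ell$ is a prime, $1\le m\le\infty$ and $\mathbf K(\ell,\infty)=H\mathbb F_\ell$. We use three facts; see \cite{Rav,EKMM} for the first two.
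\begin{enumerate}
\item[(H1)] Each $h\in\mathcal H$ is a ring spectrum whose coefficients form a graded field. Hence, if $M\subset\R^d$ is a compact smooth $d$-manifold with boundary and $U$ is its interior, then Poincar\'e--Lefschetz duality gives a perfect pairing
\[
h^*(M)\times h_c^*(U)\to h_c^*(\R^d),\qquad(\alpha,\beta)\mapsto e(\alpha\cdot\beta).
\]
\item[(H2)] $\mathbf K(\ell,m)$ is the cofibre $J/\ell$ of multiplication by $\ell$ on a spectrum $J$ with $\pi_0J=\Z_{(\ell)}$. Here $J$ is integral Morava $K$-theory if $m<\infty$, and $H\Z_{(\ell)}$ if $m=\infty$.
\item[(H3)] (Nilpotence theorem; \cite{DHS} and \cite[Theorem 3]{HS}.) Let $Y$ be an $\ell$-local spectrum and $\gamma\in\pi_0Y$. If the Hurewicz images of $\gamma$ for $H\Q$ and for all $\mathbf K(\ell,m)$, $1\le m\le\infty$, vanish, then $\gamma^{\wedge k}=0$ in $\pi_0(Y^{\wedge k})$ for all large $k$.
\end{enumerate}

We also need a case of the Vietoris--Begle theorem for spectra \cite{DK}. We include the short proof.

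\begin{proposition}\label{VB}
Let $Z$ be compact and metrizable, and let $f:Z\to S^d$ be continuous with $T$-acyclic fibres. Then $f^*:T^*(S^d)\to T^*(Z)$ is bijective.
\end{proposition}
\begin{proof}
For closed $A\subset S^d$, let $\mathcal T(A)$ be the $T$-cohomology of the mapping cylinder of $f^{-1}(A)\to A$ relative to $f^{-1}(A)$. Then $\mathcal T$ is continuous, has Mayer--Vietoris sequences, and vanishes on points. Regard $S^d$ as the boundary of a cube.

We show by induction on dimension that $\mathcal T$ vanishes on each box contained in a face. If a box is cut in half, the two halves meet in a box of lower dimension. So a non-zero class stays non-zero on one of the halves. Repeating this, we obtain nested boxes which shrink to a point and on which the class is non-zero, contrary to continuity.

By Mayer--Vietoris and induction on the dimension and the number of faces, $\mathcal T$ vanishes on all unions of faces. Thus $\mathcal T(S^d)=0$.
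\end{proof}

\section{The generalized Nash equilibrium problem}\label{main}

Let $N$ be a finite set of players. Player $\nu$ has a non-empty closed strategy set $K_\nu$ in a Banach space $E_\nu$. We put $K=\prod_\nu K_\nu$, and we give $E=\prod_\nu E_\nu$ any norm that induces the product topology. Points of $E$ are written $y=(y^\nu,y^{-\nu})$.

Player $\nu$ also has a constraint map $X_\nu:K\tos E_\nu$ and a preference map $L_\nu:E\tos E_\nu$, where $L_\nu(y)$ is the set of strategies that the player strictly prefers at $y$. For a loss function $\theta_\nu:E\to\R$ we take
\[
L_\nu(y)=\{z\in E_\nu:\theta_\nu(z,y^{-\nu})<\theta_\nu(y)\}.
\]
Let $\mathcal X(x)=\prod_\nu X_\nu(x)$. Following \cite{ASV,SV}, a point $x\in K$ is a \emph{projected solution} if there is $y\in\mathcal X(x)$ such that
\begin{enumerate}
\item $x\in P_K(y)$;
\item $X_\nu(x)\cap L_\nu(y)=\emptyset$ for all $\nu\in N$.
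\end{enumerate}
In this case we call $(x,y)$ a \emph{solution pair}.

\subsection{Existence result}

For $(x,y)\in\Gamma_K$, we define the set of corrections available to player $\nu$ as
\[
G_\nu(x,y)=\begin{cases}X_\nu(x),&\mbox{if }y^\nu\notin X_\nu(x),\\ \co\big(X_\nu(x)\cap L_\nu(y)\big),&\mbox{if }y^\nu\in X_\nu(x).\end{cases}
\]
Assumption 4 below adapts the continuous inclusion property of He and Yannelis \cite{HY}. The use of Theorem \ref{EMthm} for $P$-acyclic sets goes back to Vlasov's work on suns; see \cite{Vla,AT}.

\begin{theorem}\label{exist}
Suppose that:
\begin{enumerate}
\item $K$ is approximatively compact and $P$-acyclic;
\item for each $\nu$, the map $X_\nu$ has convex values, contains a Kakutani map $S_\nu$, and sends bounded sets to relatively compact sets; moreover $y^\nu\notin\co L_\nu(y)$ for all $y$;
\item there are $a\in[0,1/2)$ and $b\ge0$ such that
\begin{equation}\label{growth}
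\|z\|\le a\|x\|+b\quad\mbox{for all }x\in K,\ z\in\mathcal X(x);
\end{equation}
\item each point of $\Gamma_K$ that is not a solution pair has a neighbourhood in $\Gamma_K$ on which some $G_\nu$ contains a Kakutani map.
\end{enumerate}
Then the game has a projected solution.
\end{theorem}
\begin{proof}
By assumption 2, each $G_\nu(x,y)$ is a convex subset of $X_\nu(x)$ that does not contain $y^\nu$. By \eqref{two} and \eqref{growth} there is $R>0$ such that
\begin{equation}\label{far}
\|z\|<\|y\|\quad\mbox{whenever }(x,y)\in\Gamma_K,\ \|y\|\ge R,\ z\in\mathcal X(x).
\end{equation}
Put $\rho=R+1$ and $K'=K\cap B(0,2\rho+\dist(0,K))$. Let $D_\nu$ be the closed convex hull of $\{0\}\cup X_\nu(K')$, which is compact, and let $D=B(0,\rho)\cap\prod_\nu D_\nu$. The set $Z=\pi^{-1}(D)$ is compact, and $q(Z)\subset K'$.

Assume that there is no solution pair. By assumption 4, the compact set $\{(x,y)\in Z:\|y\|\le R\}$ is covered by open subsets $V_1,\dots,V_k$ of $Z$ such that, on $V_i$, we have $\|y\|<\rho$ and some $G_{\nu_i}$ contains a Kakutani map $F_i$. Let $V_0=\{(x,y)\in Z:\|y\|>R\}$. Take a partition of unity $\lambda_0,\dots,\lambda_k$ on $Z$ with $\operatorname{supp}\lambda_i\subset V_i$, and define
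\[
\Phi(x,y)=\lambda_0(x,y)\prod_\nu S_\nu(x)+\sum_{i=1}^k\lambda_i(x,y)\,\big(F_i(x,y)\times\{y^{-\nu_i}\}\big),
\]
where terms with zero weight are omitted. This is a Kakutani map from $Z$ to $\prod_\nu D_\nu$, so its graph $W$ is compact.

The fibre over $y$ of the map $W\to D$, $(x,y,w)\mapsto y$, projects onto $P_K(y)$ with non-empty compact convex fibres. It is therefore acyclic, by the classical Vietoris--Begle theorem. The radial retraction $r$ of $E$ onto $B(0,\rho)$ maps $\prod_\nu D_\nu$ into $D$. Hence Theorem \ref{EMthm} gives $(x,y,w)\in W$ with $y=r(w)$.

If $\|y\|=\rho$, then $\lambda_0(x,y)=1$ and $w\in\mathcal X(x)$. By \eqref{far} we get $\|w\|<\rho$, so $y=w$, which is absurd. Thus $\|y\|<\rho$ and $y=w$. It follows that there are $s^\nu\in S_\nu(x)$ and $z_i\in F_i(x,y)$ such that
\begin{equation}\label{balance}
\lambda_0(s^\nu-y^\nu)+\sum_{i:\,\nu_i=\nu}\lambda_i(z_i-y^\nu)=0\quad\mbox{for every }\nu,
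\end{equation}
where the weights are evaluated at $(x,y)$.

If $\lambda_0>0$, then \eqref{far} shows that $y\notin\mathcal X(x)$. We then choose $\nu$ with $y^\nu\notin X_\nu(x)$, so that $s^\nu\in G_\nu(x,y)$. If $\lambda_0=0$, we choose $\nu=\nu_i$ for some $i$ with $\lambda_i>0$. In both cases \eqref{balance} expresses $y^\nu$ as a convex combination of points of $G_\nu(x,y)$, a contradiction.
\end{proof}

In finite dimension the assumptions take the following form.

\begin{corollary}\label{cor}
Let $E=\R^n$ with any norm, and let $K$ be $P$-acyclic. Suppose that the maps $X_\nu$ have non-empty convex values and satisfy \eqref{growth} with $a<1/2$. Then a projected solution exists in each of the following cases:
\begin{enumerate}
\item[(a)] each $X_\nu$ is continuous with compact values, and each $\theta_\nu$ is pseudo-continuous and quasi-convex in $y^\nu$;
\item[(b)] for each $\nu$, the map $X_\nu$ is lower semicontinuous, the set $\{(x,y)\in\Gamma_K:y^\nu\in X_\nu(x)\}$ is closed, $L_\nu$ has open graph, and $y^\nu\notin\co L_\nu(y)$ for all $y$.
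\end{enumerate}
\end{corollary}
\begin{proof}
(a) The sets $L_\nu(y)$ are convex and do not contain $y^\nu$, and we may take $S_\nu=X_\nu$. Let $M_\nu(x,y)$ be the set of minimizers of $\theta_\nu(\cdot,y^{-\nu})$ on $X_\nu(x)$. By the maximum theorem for pseudo-continuous functions \cite[Proposition 3.1]{CC}, the map $M_\nu$ is upper semicontinuous with non-empty compact values. These values are convex by quasi-convexity. Hence the sets $\{(x,y)\in\Gamma_K:y^\nu\notin M_\nu(x,y)\}$ are open. They cover the points that are not solution pairs, and $M_\nu\subset G_\nu$ on the $\nu$-th of them. So Theorem \ref{exist} applies.

(b) A lower semicontinuous map from a metric space to the non-empty convex subsets of a Euclidean space has a continuous selection through any given point of its graph \cite[Theorem $3.1'''$]{Mic}. This provides a continuous selection $S_\nu$ of $X_\nu$.

Let $(x,y)\in\Gamma_K$ not be a solution pair. If $y^\nu\notin X_\nu(x)$ for some $\nu$, the same holds near $(x,y)$, and there $S_\nu$ is a selection of $G_\nu$. Otherwise there are $\nu$ and $z\in X_\nu(x)\cap L_\nu(y)$. Take a continuous selection $s$ of $X_\nu$ with $s(x)=z$. Then $s(x')\in X_\nu(x')\cap L_\nu(y')\subset G_\nu(x',y')$ for $(x',y')$ near $(x,y)$. Again Theorem \ref{exist} applies.
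\end{proof}

With $K$ convex and $a=0$, part (a) gives Theorems 3.2 and 3.5 of \cite{CC}, the latter now for every norm. Part (b) treats preferences of the kind considered in \cite[Theorem 4.2]{SV}. As in \cite{BC}, Theorem \ref{exist} itself does not require lower semicontinuous constraint maps.

The next three examples show that natural non-convex sets are covered, that the constant $1/2$ is optimal, and that acyclicity is weaker here than contractibility.

\begin{example}
Give $\R^n$ the maximum norm. Suppose that each $K_\nu\subset\R^{n_\nu}_+$ allows free disposal, that is, $0\le z\le x\in K_\nu$ implies $z\in K_\nu$. Then $P_K(y)$ is star-shaped about the least point of the box $B(y,\dist(y,K))\cap\R^n_+$. So $K$ is $P$-acyclic. One such set is $\{(u,v)\in[0,1]^2:uv=0\}$, which describes a storage unit that cannot charge and discharge at the same time.
\end{example}

\begin{example}
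Consider one player in $\R^2$ with the maximum norm. Put $\varphi(u)=u/(1+u)$ and
\[
K=\{(u,v):u\ge0,\ v\le\varphi(u)\},\qquad X(u,v)=\{(s,s)\},\quad s=1+\tfrac12\big(u+\varphi(u)\big).
\]
The set $K$ is closed and convex, and \eqref{growth} holds with $a=1/2$ and $b=3/2$. Given $s\ge1$, let $u'\geq 0$ solve $u'+\varphi(u')=2s$. The square $[\varphi(u'),u']^2$ is a ball centred at $(s,s)$, and it meets $K$ only at $(u',\varphi(u'))$. This point is therefore the only projection of $(s,s)$. A projected solution would satisfy $u+\varphi(u)=2+u+\varphi(u)$, so there is none.
\end{example}

\begin{example}
Let $\Delta$ be a simplicial complex with vertex set $\{1,\dots,m\}$ which is not the full simplex, with the convention $\emptyset\in\Delta$. In $\R^m$ consider
\[
\|v\|=\max\Big\{\|v\|_\infty,\ \frac{|v_1+\dots+v_m|}{m-1}\Big\},\qquad C=\big\{x:\{i:x_i>0\}\in\Delta\big\}.
\]
The set $C$ is closed, and $z\le x\in C$ implies $z\in C$. Let $y\notin C$, let $r$ be its distance to $C$ for $\|\cdot\|_\infty$, and put $c=y-(r,\dots,r)\in C$. If $w\geq0$ and $c+w\in C$, then some $w_i$ is zero, by the minimality of $r$. Hence $C\cap B(y,r)=c+W$, where
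\[
W=\{w\in[0,2r]^m:c+w\in C,\ w_1+\dots+w_m\ge r\}.
\]

If $c_j>0$ or $c_j\le-2r$ for some $j$, then $W$ is non-empty and contractible: first raise $w_j$ to $2r$, and then shrink the other coordinates to $0$. Otherwise $W$ is the union of the polytopes $W_\tau=\{w\in[0,2r]^m:\sum w_i\ge r,\ w_i\le-c_i\mbox{ for }i\notin\tau\}$, $\tau\in\Delta$. They satisfy $W_\tau\cap W_{\tau'}=W_{\tau\cap\tau'}$, and $W_\tau\neq\emptyset$ for $\tau\ne\emptyset$. If $W_\emptyset\ne\emptyset$, then $W$ is star-shaped. If $W_\emptyset=\emptyset$, as happens for $y=(1,\dots,1)$, then $W$ is homotopy equivalent to $\Delta$ by the nerve theorem.

In all cases $W\ne\emptyset$, so $P_C(y)=c+W$ because $\|\cdot\|\ge\|\cdot\|_\infty$. Thus $C$ is $P$-acyclic exactly when $\Delta$ is acyclic. Taking for $\Delta$ a triangulation of the real projective plane, we obtain a $P$-acyclic set with a non-contractible set of nearest points.
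\end{example}

\subsection{Sets that are not $P$-acyclic}

In this subsection $\R^d$ carries an arbitrary norm, $C\subset\R^d$ is non-empty and closed, and $\Gamma=\Gamma_C$. The proper map $\pi$ extends to a pointed map
\[
f:\Gamma^+\to(\R^d)^+=S^d.
\]
We shall prove that, when $C$ is not $P$-acyclic, some smash power of $f$ is null-homotopic. From this we then build a map without fixed points.

The first step is that a single non-zero class forces all sections of $C$ by balls to be acyclic. Related passages from nearest points to sections by balls are due to Vlasov, Brown and Tsar'kov; see \cite{Bro,AT}.

\begin{proposition}\label{key}
Let $h\in\mathcal H$ and suppose that $\pi^*\sigma\ne0$ in $h_c^d(\Gamma)$. Then every non-empty set $A=C\cap B(y_0,r)$ is $h$-acyclic. In particular, every $P_C(y)$ is $h$-acyclic.
\end{proposition}
\begin{proof}
Suppose that $A$ is not $h$-acyclic. Then some homogeneous class in $h^*(A)$ is linearly independent of $1$. By continuity it extends to a class $\alpha\in h^*(Q)$, where $Q$ is a compact neighbourhood of $A$. Choose $\varepsilon>0$ with $C\cap B(y_0,r+\varepsilon)\subset Q$, and put
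\[
V=\{y\in\R^d:\|y-y_0\|+\dist(y,C)<r+\varepsilon\}.
\]
This open set contains $A$, and $P_C(V)\subset Q$ by the triangle inequality. Since the distance function is $1$-Lipschitz, $V$ is star-shaped about $y_0$. So $V$ is homeomorphic to $\R^d$, and $e:h_c^*(V)\to h_c^*(\R^d)$ is bijective.

Choose $\eta>0$ with $A+B(0,2\eta)\subset Q\cap V$. Take a compact smooth $d$-manifold with boundary $M\subset A+B(0,\eta)$ whose interior $U$ contains $A$. If $y\in U$ and $x\in P_C(y)$, then $\|x-y\|\le\eta$, so the segment $[x,y]$ lies in $Q$. Hence $\pi$ and $q$ are homotopic as maps from $\pi^{-1}(U)$ to $Q$.

The classes $\alpha|_M$ and $1$ are linearly independent, because their restrictions to $A$ are. By (H1) there is $\beta\in h_c^*(U)$ with $e(\alpha\cdot\beta)=\sigma$ and $e(\beta)=0$ in $h_c^*(\R^d)$. The second equality implies that the extension $\beta_V$ of $\beta$ to $V$ is zero. The first one shows that $\pi^*\sigma$ is the extension by zero of
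\[
\pi^*\alpha\cdot\pi^*\beta=q^*\alpha\cdot\pi^*\beta\in h_c^d(\pi^{-1}(U)).
\]
Now $q$ maps all of $\pi^{-1}(V)$ into $Q$. So the extension of this class to $\pi^{-1}(V)$ equals $q^*\alpha\cdot\pi^*\beta_V=0$. Therefore $\pi^*\sigma=0$, a contradiction.
\end{proof}

\begin{proposition}\label{nil}
If $C$ is not $P$-acyclic, then $f^{\wedge p}:(\Gamma^p)^+\to S^{dp}$ is null-homotopic, as a pointed map, for some $p\ge1$.
\end{proposition}
\begin{proof}
Write $\Gamma^+$ as the inverse limit of pointed finite polyhedra $Z_i$. After dropping finitely many terms, $f$ factors up to pointed homotopy through a map $f_1:Z_1\to S^d$. Let $f_i:Z_i\to S^d$ be the induced maps. Let $Y$ be the homotopy colimit of the spectra $\Sigma^dDZ_i$, where $DZ_i$ is the Spanier--Whitehead dual. The maps $f_i$ define an element $\gamma\in\pi_0Y$. For $h\in\mathcal H$ we have
\[
h_0(Y)=\varinjlim\tilde h^d(Z_i)=h_c^d(\Gamma),
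\]
and the Hurewicz image of $\gamma$ is $\pi^*\sigma$.

\emph{Step 1: $\gamma$ has finite order.} By Proposition \ref{key}, $\pi^*\sigma=0$ for $h=H\Q$. Since $\pi_0Y\otimes\Q=H_0(Y;\Q)$, there is an integer $n_0\ge1$ with $n_0\gamma=0$. Thus $n_0$ kills the stable class of some $f_i$. Consequently, for every spectrum $T$, it kills the image of
\begin{equation}\label{fT}
f^*:\pi_0T=\tilde T^d(S^d)\to\tilde T^d(\Gamma^+).
\end{equation}

\emph{Step 2: $\pi^*\sigma=0$ for every $h=\mathbf K(\ell,m)$.} Suppose that this fails for some $h$. The fibres of $f$ are the sets $P_C(y)\times\{y\}$ and the point at infinity, so by Proposition \ref{key} they are $h$-acyclic. Write $h=J/\ell$ as in (H2). The cofibre sequences $J/\ell^j\to J/\ell^{j+1}\to J/\ell$ show, by induction, that the fibres are $T$-acyclic for $T=J/\ell^j$ and every $j\geq1$. By Proposition \ref{VB}, the map \eqref{fT} is then injective. But $\pi_0T$ contains $\pi_0J/\ell^j\pi_0J=\Z/\ell^j$. By Step 1, $\ell^j$ divides $n_0$ for every $j$, which is impossible.

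\emph{Step 3: conclusion.} Apply (H3) to the localizations of $Y$ at the finitely many primes dividing $n_0$. For large $k$, the element $\gamma^{\wedge k}$ vanishes after localization at each of these primes. It is also killed by $n_0$, so it is zero.

The group $\pi_0(Y^{\wedge k})$ is the direct limit of the groups of stable maps $Z_i^{\wedge k}\to S^{dk}$. Hence there are $i$ and $l\geq1$ such that $f_i^{\wedge k}\wedge\mathrm{id}_{S^{dl}}$ is null-homotopic. Then so is
\[
f_i^{\wedge(k+l)}=(f_i^{\wedge k}\wedge\mathrm{id}_{S^{dl}})\circ(\mathrm{id}\wedge f_i^{\wedge l}).
\]
As $f^{\wedge(k+l)}$ factors through this map up to pointed homotopy, we may take $p=k+l$.
\end{proof}

From now on we write points of $\Gamma^k$ as pairs $(x,y)\in(\R^d)^k\times(\R^d)^k$, where $x^i\in P_C(y^i)$ for all $i$.

\begin{proposition}\label{free}
If $C$ is not $P$-acyclic, then there are $k\ge1$ and a bounded continuous map $g:\Gamma^k\to(\R^d)^k$ such that $g(x,y)\ne y$ for all $(x,y)\in\Gamma^k$.
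\end{proposition}
\begin{proof}
Let $p$ be given by Proposition \ref{nil}, and put $Z=\Gamma^p$. Identify $(\R^{dp})^+$ with the unit sphere $\mathbb S$ of $\R^{dp}\times\R$ by means of
\[
\iota(y)=\frac{(2y,\,|y|^2-1)}{|y|^2+1},\qquad\iota(\infty)=\omega:=(0,1).
\]
There is a homotopy $H:Z^+\times[0,1]\to\mathbb S$ with $H(z,0)=\iota(y)$ for $z=(x,y)$, and $H(z,1)=H(\infty,t)=\omega$. Define a continuous map $\psi:Z\times\R\to\R^{dp}\times\R$ by
\[
\psi(z,t)=\begin{cases}\iota(y)+t\omega,&\mbox{if }t\le0,\\ H(z,t),&\mbox{if }0\le t\le1,\\ \omega,&\mbox{if }t\ge1.\end{cases}
\]
It never vanishes. By compactness of $[0,1]$, there is a compact set $Z_0\subset Z$ such that the last coordinate of $H(z,t)$ is positive for all $z\notin Z_0$ and $t\in[0,1]$.

If $(z,t)\notin Z_0\times[0,1]$, then the segment joining $\psi(z,t)$ to $(y,t)$ does not contain $0$. Indeed:
\begin{itemize}
\item if $t<0$ and $y\ne0$, the first components of both endpoints are positive multiples of $y$;
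\item if $t<0$ and $y=0$, both last coordinates are negative, and if $t>1$, both are positive;
\item if $t\in[0,1]$ and $z\notin Z_0$, the last coordinate is positive on the segment except possibly at $(y,t)$, and $y\ne0$ because $\iota(0)=-\omega$.
\end{itemize}
Take a continuous function $\chi:Z\times\R\to[0,1]$ with compact support which equals $1$ on $Z_0\times[0,1]$. The map $g_0(z,t)=\chi(z,t)\big((y,t)-\psi(z,t)\big)$ is continuous and bounded, and
\[
(y,t)-g_0(z,t)=(1-\chi)(y,t)+\chi\psi\ne0\quad\mbox{on }Z\times\R.
\]

Finally, let $k=p+1$. For a point of $\Gamma^k=Z\times\Gamma$, let $z$ be its component in $Z$ and let $t$ be the first coordinate of $y^k$. The map $g=(g_0(z,t),0)\in\R^{dp+1}\times\R^{d-1}$ has the required properties.
\end{proof}

\subsection{Equivalence between existence and acyclicity}

Fix a norm on $\R^d$ and an exponent $s\in[1,\infty)$. By a \emph{game over $C$} we mean a game with any finite number of players in which $K_\nu=C$ for all $\nu$, and the norm of a profile is $(\sum_\nu\|y^\nu\|^s)^{1/s}$. For such a game
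\begin{equation}\label{prod}
P_K(y)=\prod_\nu P_C(y^\nu).
\end{equation}
We can now state the main result. The idea of using extra players to carry auxiliary variables comes from \cite{CC,Ref}.

\begin{theorem}\label{equiv}
For a non-empty closed set $C\subset\R^d$, the following are equivalent:
\begin{enumerate}
\item $C$ is $P$-acyclic.
\item Every game over $C$ has a projected solution, provided that each $X_\nu$ is continuous with non-empty compact convex values, \eqref{growth} holds with $a<1/2$, and each $\theta_\nu$ is pseudo-continuous and quasi-convex in $y^\nu$.
\item Every game over $C$ has a projected solution, provided that each $X_\nu$ is either a fixed Euclidean ball or a bounded single-valued Lipschitz map of one rival's strategy, and each $\theta_\nu$ is a polynomial which is strongly convex in $y^\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
If 1 holds, then $K$ is $P$-acyclic by \eqref{prod} and the K\"unneth formula, and 2 follows from Corollary \ref{cor}(a). Clearly 2 implies 3.

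Suppose now that $C$ is not $P$-acyclic. Let $k$ and $g$ be given by Proposition \ref{free}. By Tietze's theorem, $g$ extends to a bounded continuous map on $(\R^d)^k\times(\R^d)^k$. Choose a closed Euclidean ball $B\subset\R^d$ whose interior contains the closure of the range of each component $g^i$. Choose a closed Euclidean ball $B'$ containing the bounded set $P_C(B)$, and let $r$ be the Euclidean projection onto $B'$.

The set $\Omega=(B')^k\times B^k$ is compact, so $|g(x,y)-y|$ has a positive lower bound on $\Omega\cap\Gamma^k$. By Weierstrass' theorem there is a polynomial map $\tilde g$ such that
\begin{equation}\label{poly}
\tilde g(\Omega)\subset B^k\qquad\mbox{and}\qquad\tilde g(x,y)\ne y\ \mbox{ on }\Omega\cap\Gamma^k.
\end{equation}

We define a game over $C$ with $3k$ players. Write a profile as $y=(u,v,w)$ with $u,v,w\in(\R^d)^k$. For $i=1,\dots,k$, put
\begin{align*}
X_i(x)&=B,&\theta_i(y)&=|u^i-\tilde g^i(w,v)|^2,\\
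X_{k+i}(x)&=B,&\theta_{k+i}(y)&=|v^i-u^i|^2,\\
X_{2k+i}(x)&=\{r(x^i)\},&\theta_{2k+i}(y)&=|w^i|^2.
\end{align*}
This game is of the type described in 3.

Assume that $(x,y)$ is a solution pair, and let $\bar x=(x^1,\dots,x^k)$. Feasibility gives $u\in B^k$. By \eqref{prod} we have $x^i\in P_C(u^i)\subset B'$ for $i\le k$, so $(\bar x,u)\in\Omega\cap\Gamma^k$. The constraints of the last $k$ players give $w=\bar x$, and optimality for the middle $k$ players gives $v=u$. Since $\tilde g(\bar x,u)\in B^k$, optimality for the first $k$ players gives $u=\tilde g(\bar x,u)$. This contradicts \eqref{poly}. Hence 3 fails.
\end{proof}

\begin{remark}
When $C$ is compact, the game just constructed satisfies every assumption of \cite[Theorem 3.2]{CC} except the convexity of $C$. Thus the $P$-acyclic sets form the largest class of compact sets that can replace the convex ones in that theorem, when the players' norms are combined as above.
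\end{remark}

The proof of Theorem \ref{equiv} does not give an explicit number of players. For smooth or strictly convex norms the converse holds for any given players, by a classical argument from the theory of suns \cite{Vla}.

\begin{proposition}\label{smooth}
Fix the players, their strategy sets, and a smooth or strictly convex norm on $E=\R^n$. Suppose that a projected solution exists whenever the losses are zero and the constraint maps are single-valued, continuous and bounded. Then $K$ is $P$-acyclic. If the norm is smooth, then $K$ is convex.
\end{proposition}
\begin{proof}
Let $y\notin K$ and $\delta=\dist(y,K)$. For $t>0$, apply the assumption to
\[
\mathcal X(x)=\{y+t\,v(x)\},\qquad v(x)=\frac{y-x}{\|y-x\|}.
\]
We obtain $x_t\in K$ which is a projection of $y+t\,v(x_t)$. By the triangle inequality, $x_t$ is a projection of every point of the segment joining these two points. In particular $x_t\in P_K(y)$.

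Let $x$ be a cluster point of $x_t$ as $t\to\infty$. Then $x\in P_K(y)$, and for each $\tau>0$ the open ball with centre $x+\tau v(x)$ and radius $\tau$ does not meet $K$.

If the norm is smooth, the union of these balls is an open half-space containing $y$. So $K$ is an intersection of closed half-spaces. If the norm is strictly convex, any other point $x'\in P_K(y)$ would satisfy $\|(y-x)+(y-x')\|<2\delta$, and so it would lie in the ball with $\tau=2\delta$. Hence $P_K(y)=\{x\}$.
\end{proof}

\section*{Conclusions}

Projected solutions exist when the set of strategy profiles is approximatively compact and $P$-acyclic, for any norm, under weak continuity assumptions and a growth condition whose constant is optimal. In finite dimension, $P$-acyclicity of a strategy set is also necessary for existence in all games over that set. For the Euclidean norm the condition reduces to convexity, while for other norms it admits many non-convex sets. We have not determined the least number of players needed in Theorem \ref{equiv} for a general norm, nor whether that theorem holds for $s=\infty$ or in infinite dimension.

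\begin{thebibliography}{99}

\bibitem{AT} A.~R. Alimov and I.~G. Tsar'kov. Connectedness and solarity in problems of best and near-best approximation. {\em Russian Math. Surveys}, 71(1):1--77, 2016.

\bibitem{AD} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. {\em Econometrica}, 22(3):265--290, 1954.

\bibitem{ASV} D.~Aussel, A.~Sultana, and V.~Vetrivel. On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems. {\em J. Optim. Theory Appl.}, 170(3):818--837, 2016.

\bibitem{Bro} A.~L. Brown. Suns in normed linear spaces which are finite dimensional. {\em Math. Ann.}, 279:87--101, 1987.

\bibitem{BC} O.~Bueno and J.~Cotrina. Existence of projected solutions for generalized Nash equilibrium problems. {\em J. Optim. Theory Appl.}, 191(1):344--362, 2021.

\bibitem{CC} C.~Calder\'on and J.~Cotrina. Remarks on projected solutions for generalized Nash games. arXiv:2307.13171, 2023.

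\bibitem{CGL} M.~Castellani, M.~Giuli, and S.~Latini. Projected solutions for finite-dimensional quasi-equilibrium problems. {\em Comput. Manag. Sci.}, 20, 2023.

\bibitem{CGMS} M.~Castellani, M.~Giuli, M.~Milasi, and D.~Scopelliti. Projected solutions of generalized quasivariational problems in Banach spaces. {\em Nonlinear Anal. Real World Appl.}, 76:104021, 2024.

\bibitem{CZ} J.~Cotrina and J.~Z\'u\~niga. Quasi-equilibrium problems with non-self constraint map. {\em J. Global Optim.}, 75:177--197, 2019.

\bibitem{DHS} E.~S. Devinatz, M.~J. Hopkins, and J.~H. Smith. Nilpotence and stable homotopy theory I. {\em Ann. of Math.}, 128:207--241, 1988.

\bibitem{DK} J.~Dydak and G.~Kozlowski. Vietoris--Begle theorem and spectra. {\em Proc. Amer. Math. Soc.}, 113:587--592, 1991.

\bibitem{EM} S.~Eilenberg and D.~Montgomery. Fixed point theorems for multi-valued transformations. {\em Amer. J. Math.}, 68:214--222, 1946.

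\bibitem{EKMM} A.~D. Elmendorf, I.~Kriz, M.~A. Mandell, and J.~P. May. {\em Rings, Modules, and Algebras in Stable Homotopy Theory}. Amer. Math. Soc., 1997.

\bibitem{HY} W.~He and N.~C. Yannelis. Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences. {\em Econom. Theory}, 61:497--513, 2016.

\bibitem{HS} M.~J. Hopkins and J.~H. Smith. Nilpotence and stable homotopy theory II. {\em Ann. of Math.}, 148:1--49, 1998.

\bibitem{Mic} E.~Michael. Continuous selections I. {\em Ann. of Math.}, 63:361--382, 1956.

\bibitem{Nash} J.~Nash. Non-cooperative games. {\em Ann. of Math.}, 54(2):286--295, 1951.

\bibitem{Top} Quasi-equilibrium problems with non-self constraint maps in topological spaces. Necessary and sufficient conditions for the existence of solutions. {\em J. Convex Anal.}, 32(1):71--89, 2025.

\bibitem{Rav} D.~C. Ravenel. {\em Nilpotence and Periodicity in Stable Homotopy Theory}. Princeton University Press, 1992.

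\bibitem{Ref} Reformulations for projected solutions of generalized games. {\em J. Optim. Theory Appl.}, 204(1), article 4, 2025.

\bibitem{SV} A.~Sultana and S.~Valecha. Projected solution for generalized Nash games with non-ordered preferences. arXiv:2305.07275, 2023.

\bibitem{Vla} L.~P. Vlasov. Approximative properties of sets in normed linear spaces. {\em Russian Math. Surveys}, 28(6):1--66, 1973.

\end{thebibliography}
\end{document}
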